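# Substitution Noise Makes Large Run-Length Limits Exponentially Cheaper for DNA Data Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes for DNA data storage often forbid homopolymers longer than a limit $m$. Weindel, Gimpel, Grass, and Heckel compared one such scheme with uniformly random codewords and found that it pays only if substitutions are far more frequent in homopolymers. We determine how far their rate can be improved when the base substitution probability $p$ is fixed and $m\to\infty$. For memoryless symmetric substitutions with any $0<p<3/4$, the best constrained code loses
$$2(1-\rho)\rho^{m+1}\,(1+O(1/m))$$
nats per nucleotide, where $\rho=\lambda^2/(3+\lambda^2)$ and $\lambda=1-4p/3$. This is exponentially less than both the noiseless redundancy and the loss of their scheme. We then find the asymptotically exact increase in substitutions at which the best constrained code overtakes uniform codewords. It has order $(4\rho)^m/m$ for a constant increase confined to the forbidden runs. In their linear growth model with $p\le0.41$, the critical slope has order $\rho^{m/2}$. Both thresholds are exponentially small.

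## 1 Introduction

Data stored on DNA is corrupted during synthesis and sequencing, and nucleotides in long homopolymers (called runs below) can be more error-prone than others. Weindel et al. [WGGH23] model this by a substitution probability that grows with the run-length. They compare two designs:

- **Constrained coding.** No codeword contains a run longer than $m$. Their scheme draws nucleotides uniformly and forces a change whenever a run reaches length $m$.
- **Unconstrained coding.** Codewords are uniformly random, and the error-correcting code absorbs the additional substitutions.

Their computations for small $m$ favor the second design unless the increase in substitutions is large. However, they compare two achievable rates, and this leaves open what the best constrained code can do.

We answer this question for fixed noise and large $m$. Our main result is a lower bound on the rate loss of every constrained code over the memoryless symmetric channel, together with a construction that matches it up to a factor $1+O(1/m)$. The construction compensates for the missing runs by adjusting the probabilities of words that are nearly runs, so that the noise hides the constraint as well as possible.

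Section 2 reviews earlier work. Section 3 states the optimal rate and the break-even points in two growth models. Section 4 extends the rate formula to a class of asymmetric channels. The proofs are in the appendices.

## 2 Related Work

Without noise, the constraint costs $(3+o(1))4^{-(m+1)}$ nats per nucleotide; see Immink and Cai [IC20]. With noise, no general formula for the constrained capacity is known. Zehavi and Wolf [ZW88] give lower bounds from Markov inputs, and Vontobel et al. [VKAL08] optimize such inputs numerically. Thangaraj [Tha17] gives upper bounds from test distributions on the output.

The closest analytic results fix the constraint and send the noise to an extreme. Han and Marcus [HM09] and Jacquet and Szpankowski [JS10] treat vanishing noise, where the maximum-entropy input is optimal to first order. Pfister [Pfi10] treats very high noise. We instead fix the noise and let the run-length limit grow. We are not aware of an earlier determination of the loss, or of its exponent, in this regime.

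Con and Ribeiro [CR25] prove coding theorems for run-length dependent deletions. Elishco et al. [EMS16] and Mishra et al. [MJKL26] study codes that control the frequencies of patterns. Our codes obey the constraint strictly.

Several of our tools have earlier sources. The converse is a dual bound, as in [Tha17], whose test function comes from inverting the channel, as in Muroga [Mur53]. The construction uses inclusion–exclusion over forbidden words [GJ79], here with signed weights. Its positivity is a variant of Shearer's threshold $1/4$ for paths [She85], which also underlies the four-color bound for one-dependent colorings in Holroyd and Liggett [HL16]. Lemma 3 starts from Dobrushin's induction for polymer models; see [SS05]. Expanding a capacity around the uniform input, as in Theorem 3, follows the approach of Kanoria and Montanari [KM13] to the deletion channel.

## 3 Homopolymers

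We first define the channel and the rates. We then state the cost of the constraint and weigh it against an increase in substitutions.

### 3.1 Notation and preliminaries

Logarithms are natural, and $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. The set $\mathcal A_m\subseteq\Sigma^n$ consists of the words with no run longer than $m$.

**Definition 1. The run-length varying channel [WGGH23]:** Let $p=p_1\le p_2\le\dots\le3/4$. Given the input $\mathbf X\in\Sigma^n$, the letters of the output $\mathbf Y$ are independent. If $X_i$ lies in a run of length $r_i$, then $Y_i$ equals each of the other three letters with probability $p_{r_i}/3$.

**Definition 2. Constrained and unconstrained rates:** Let
$$C_m=\lim_{n\to\infty}\frac1n\max_{\mathbf X\in\mathcal A_m}\mathrm I(\mathbf X;\mathbf Y).$$
Let $I_u$ be the limit of $\mathrm I(\mathbf X;\mathbf Y)/n$ for uniform $\mathbf X$.

The first limit exists and is the supremum of the rates achievable by $m$-constrained codes. Indeed, blocks joined by a letter that differs from both neighbors see a memoryless channel, and Fano's inequality gives the converse. The second limit exists because $(X_i,Y_i)$ is stationary apart from the two end runs.

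Put $H(p)=-(1-p)\ln(1-p)-p\ln(p/3)$ and
$$C=\ln4-H(p),\qquad \Lambda=H'(p)=\ln\frac{3(1-p)}p,$$
$$\lambda=1-\frac{4p}3,\qquad \rho=\frac{\lambda^2}{3+\lambda^2},\qquad \Pi_m=2(1-\rho)\rho^{m+1}.$$

We write $R_c$ for the information rate of the constrained scheme of [WGGH23]. Their unconstrained benchmark is $R_u=\ln4-\sum_rq(r)H(p_r)$, where $q(r)=\frac94r4^{-r}$. This formula treats the output as uniform, which is only approximately true when $p_r$ varies; see (9). We therefore compare with the exact rate $I_u\le R_u$.

### 3.2 Achievable code rates

**Theorem 1. The cost of the constraint:** Fix $0<p<3/4$, and let $p_r=p$ for all $r$. As $m\to\infty$,
$$C-C_m=\Pi_m\,(1+O(1/m)).$$

Since $\rho<1/4$, this is exponentially smaller than the noiseless redundancy. It is also exponentially smaller than the loss of the scheme in [WGGH23].

**Proposition 1. The cost of forcing a change:** In the setting of Theorem 1, $C-R_c=\Omega(\kappa^m/m)$, where $\kappa=(1+3\lambda^2)/16>\rho$.

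The loss of an input equals the divergence of its output from uniform. To remove a run of the letter $a$ from a window, we subtract $(-\beta)^j$ from the input density, where $j$ counts the letters different from $a$ and $\beta=(1-\lambda^2)/(3+\lambda^2)$. Among all corrections on the window that remove the run, this one has the smallest $L^2$ norm after the noise. The difficulty is to apply it in all windows at once without creating negative probabilities. We show that this is possible when $\beta\le1/3$, which holds for four letters at every noise level.

### 3.3 Achievable code rates for different substitution rate increases

Suppose first that only the forbidden runs have more errors.

**Theorem 2. Increases in the forbidden runs:** Fix $0<p<3/4$. Uniformly over all channels with $p_1=\dots=p_m=p$,
$$C_m-I_u=\Delta\,(1+O(e^{-cm}))-\Pi_m\,(1+O(1/m)),$$
where $\Delta=\sum_{r>m}q(r)(H(p_r)-H(p))$ and $c=c(p)>0$.

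In particular, let $p_r=p+\delta$ for $r>m$, and put
$$\delta_m=\frac{2(1-\rho)}{3\Lambda}\cdot\frac{(4\rho)^{m+1}}m.$$
For each $\epsilon>0$ and all large $m$, we have $C_m<I_u$ if $\delta\le(1-\epsilon)\delta_m$, and $C_m>I_u$ if $\delta\ge(1+\epsilon)\delta_m$.

Next we consider the main growth model of [WGGH23]. Define
$$V(s)=\frac{1280s^2}{27(5-s)(15+s)},\qquad B=\Lambda^2V(\lambda^{-2})-\frac{2\Lambda}\lambda V(1)+\frac{V(\lambda^2)}{\lambda^2}.$$

**Theorem 3. Linear increases:** Fix $0<p<\frac34(1-1/\sqrt5)\approx0.4146$ and $\alpha_0>0$. Let $p_r=\min\{3/4,\,p+\alpha(r-1)\}$. Then $B>0$, and as $m\to\infty$, uniformly in $0\le\alpha\le\alpha_0\rho^{m/2}$,
$$C_m-I_u=2B\alpha^2-\Pi_m+o(\rho^m).$$
Consequently,
$$\inf\{\alpha:C_m>I_u\}\sim\sqrt{(1-\rho)\rho^{m+1}/B}.$$

Here the gain comes from slightly changing the frequencies of short runs, and the threshold is where this gain pays for the constraint. For $p=1\%$, the two asymptotic formulas are approximately $0.087\cdot0.98^m/m$ and $0.10\cdot0.495^m$.

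## 4 Asymmetric Substitutions

Theorem 1 is a special case of a result that does not need symmetry. Let $W$ be a memoryless channel on a finite alphabet $\Sigma$ with an invertible transition matrix and capacity $C$. Assume that its capacity-achieving input $\pi$ has full support, and let $\mu$ be the corresponding output. For $X\sim\pi$, write
$$Wg(x)=\mathbb E[g(Y)\mid X=x],\qquad Tf(y)=\mathbb E[f(X)\mid Y=y].$$
Thus $T$ maps an input density relative to $\pi$ to the output density relative to $\mu$. With $1_a$ the indicator of the letter $a$ and norms in $L^2(\mu)$, set
$$u_a=W^{-1}1_a,\qquad \rho_a=\frac{\pi(a)^2}{\|u_a\|_2^2},\qquad v_a=\frac{\pi(a)u_a}{\|u_a\|_2^2},\qquad w_a=T^{-1}v_a.$$

**Theorem 4. The cost of the constraint for general substitutions:** Let $W$ be as above, and impose the limit $m$ on the runs of the letters in a nonempty set $\Sigma_0\subseteq\Sigma$. Suppose that $\|v_a\|_\infty<1$ and $-1/3\le w_a\le1$ for all $a\in\Sigma_0$. Then
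$$C-C_m=\frac12\sum_{a\in\Sigma_0}(1-\rho_a)\rho_a^{m+1}\,(1+O(1/m)).$$

The hypotheses hold in the following cases.

- **Symmetric channels.** Suppose that each of $q$ letters is redrawn uniformly with probability $1-\lambda\in(0,1)$. With $\chi_a=q1_a-1$,
$$\rho_a=\frac{\lambda^2}{q-1+\lambda^2},\qquad v_a=\rho_a(1+\chi_a/\lambda),\qquad w_a=\rho_a(1+\chi_a/\lambda^2).$$
Thus $\|v_a\|_\infty<1$, and $w_a$ takes the values $1$ and $-(1-\lambda^2)/(q-1+\lambda^2)$. Every noise level is covered for $q\ge4$, which gives Theorem 1. The binary $(0,k)$ constraint is covered for crossover probabilities in $(0,0.146]$.

- **Any fixed positive substitution pattern at a low rate.** Let $W=\mathrm{Id}+\epsilon M$, where $M$ has zero row sums and positive off-diagonal entries. As $\epsilon\to0$, $\pi$ tends to uniform and $w_a\to1_a$. For small $\epsilon>0$ and $y\ne a$, the value $v_a(y)$ is small and negative. The identities $w_a(a)=1$ and $\mathbb Ev_a=\mathbb Ev_a^2$, proved after (2), then give $w_a\le1$ and $0<v_a(a)<1$.

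## 5 Conclusion

For fixed noise and large $m$, the rate loss in [WGGH23] can be reduced by an exponential factor, to $\Pi_m$ and asymptotically no further. In the models of Theorems 2 and 3, an exponentially small increase in substitutions lets a constrained code beat uniform codewords.

These results have limitations. The gains near the thresholds are themselves exponentially small. The error terms are not uniform in $p$: as $p\to0$, the expression $\Pi_m$ becomes half the leading term of the noiseless redundancy. The formulas therefore give no numerical guarantee for $m\le4$ at $p=1\%$. We also do not treat insertions, deletions, or efficient decoding.

## A Proof of Theorems 1 and 4

Throughout the appendices, $m$ is large, and $n\to\infty$ before $m\to\infty$. The constant $c>0$ may change between lines. All constants depend only on the fixed parameters. Unsubscripted expectations and norms refer to $\pi^n$ on inputs and $\mu^n$ on outputs. The operator $T$ acts letter by letter, fixes constants, and contracts $L^2$ and $L^\infty$.

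It suffices to prove Theorem 4. In this appendix, $a$ and $b$ range over $\Sigma_0$, and
$$t=\max_a\|v_a\|_\infty,\qquad \rho=\max_a\rho_a,\qquad \Pi_m=\tfrac12\sum_a(1-\rho_a)\rho_a^{m+1}.$$

For an output law $Q$, let $D(Q)$ be its divergence from the product of copies of $\mu$. It is at least the sum of the divergences of its marginals on disjoint blocks. Since $\pi$ has full support, every row of $W$ has divergence $C$ from $\mu$. Hence
$$\mathrm I(\mathbf X;\mathbf Y)=nC-D(Q).\tag{1}$$
Since $T$ is the adjoint of $W$, every function $f$ of one letter satisfies
$$\langle Tf,v_a\rangle=\rho_af(a).\tag{2}$$
By definition, $\|v_a\|_2^2=\rho_a$, so $\rho\le t^2<1$. Taking $f=1$ and $f=w_a$ in (2) gives $\mathbb Ev_a=\rho_a$ and $w_a(a)=1$.

### A.1 The correction terms

Split $[1,n]$ into *cells* of length $k=\lfloor m/20\rfloor$, assuming $k\mid n$ whenever cells are used. Mark one uniformly random site in each cell, independently, and let $J$ be the set of marks. Put $\omega_{a,0}=0$ and
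$$\omega_{a,j}=\begin{cases}1_a(x_j),&j\in J,\\ w_a(x_j),&j\notin J,\end{cases}\qquad\quad \phi^J_{i,a}=(1-\omega_{a,i-1})\prod_{j=i}^{i+m}\omega_{a,j}$$
for $1\le i\le n-m$. We call $(i,a)$ a *rod*. Its *head* is $i-1$, its *body* is $[i,i+m]$, and its *support* is $[i-1,i+m]\cap[1,n]$. The marks will prevent large overlaps between rods of different letters.

Let $\Phi=\mathbb E_J\sum_{i,a}\phi^J_{i,a}$, and let $\Phi^\emptyset=\sum_{i,a}\phi^\emptyset_{i,a}$ be the version without marks.

**Lemma 1. Size of the correction:** For $n\ge m^2$, each of $\mathbb E\,T\Phi^\emptyset$, $\operatorname{Var}T\Phi^\emptyset$, and $\operatorname{Var}T\Phi$ equals $2n\Pi_m(1+O(1/m))$.

*Proof.* A support contains $O(1)$ marks, so every rod has mean $O(\rho^m)$. Without marks, the mean is $(1-\rho_a)\rho_a^{m+1}$ for $i\ge2$. This proves the first claim.

For the variances, we sum the covariances of $T\phi^J_{i,a}$ and $T\phi^{J'}_{i',b}$, where $J,J'$ are independent or both empty. Disjoint supports contribute zero. Otherwise the covariance equals the inner product up to $O(\rho^{2m})$, and the inner product factors over sites. There are three cases.

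- Let $a\ne b$. Linear independence gives $|\langle v_a,v_b\rangle|<\rho$. With $O(1)$ exceptions, a site in both bodies contributes this factor, and a site in just one contributes at most $\rho$. The product is $O(\max\{|\langle v_a,v_b\rangle|,\rho^2\}^m)=O(e^{-cm}\rho^m)$.
- Let $a=b$ and $i'<i$. The head $i-1$ lies in the other body, and its factor vanishes at the letter $a$. By (2), the product is zero unless $i-1\in J'$, which has probability at most $1/k$. It is always $O(\rho^{m+i-i'})$.
- Let $a=b$ and $i=i'$. The product is always $O(\rho^m)$. For $i\ge2$, by (2), it equals $(1-\rho_a)\rho_a^{m+1}$ unless the head lies in $J\cup J'$ or the body meets $J\cap J'$. These events have probability $O(1/m)$.

Summing the cases proves the lemma. ∎

### A.2 Converse

The Donsker–Varadhan inequality states that $\mathbb E_Qh\le D(Q)+\ln\mathbb Ee^h$. Taking $h=-G$ and applying Taylor's theorem gives
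$$D(Q)\ge-\mathbb E_QG+\mathbb EG-\tfrac12e^{\|G\|_\infty}\mathbb EG^2.\tag{3}$$

On a block of length $L=m^2$, take $G=T\Phi^\emptyset$. Each term of $G$ contains $v_a$ on $m+1$ consecutive sites, and $Wv_a$ is a multiple of $1_a$. Thus $\mathbb E_QG=0$ for every constrained input. Moreover, $\|G\|_\infty=O(m^2t^m)$ and $(\mathbb EG)^2=O(m^4\rho^{2m})$.

By Lemma 1 and (3), each block has divergence at least $L\Pi_m(1-O(1/m))$. Summing over disjoint blocks and using (1) gives $C-C_m\ge\Pi_m(1-O(1/m))$.

### A.3 Two lemmas for the construction

**Lemma 2. Positivity:** Let $\omega_1,\dots,\omega_n\in[-1/3,1]$ and $\omega_0=0$. Define
$$\Xi(\omega)=\sum_\sigma\prod_{j=1}^n\omega_j^{\sigma_j}(1-\omega_j)^{1-\sigma_j},$$
where $\sigma$ ranges over binary words without $m+1$ consecutive ones. Then $\Xi\ge0$, and $\Xi=0$ if $m+1$ consecutive $\omega_j$ equal $1$. Moreover,
$$\Xi(\omega)=\sum_{\mathcal R}\prod_{i\in\mathcal R}\bigl(-(1-\omega_{i-1})\omega_i\cdots\omega_{i+m}\bigr),\tag{4}$$
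where $\mathcal R\subseteq[1,n-m]$ ranges over the sets whose intervals $[i-1,i+m]$ are disjoint.

*Proof.* For $\omega\in[0,1]^n$, $\Xi$ is the probability that independent Bernoulli variables start no run of at least $m+1$ ones. Two such starts are mutually exclusive if their intervals overlap, and starts with disjoint intervals are independent. Inclusion–exclusion gives (4), which therefore holds as a polynomial identity. The vanishing statement follows from the definition.

Since $\Xi$ is affine in each variable, it suffices to prove nonnegativity when all $\omega_j\in\{-1/3,1\}$. Sites with $\omega_j=1$ force $\sigma_j=1$. Delete them and renumber the rest. The condition on $\sigma$ now says that each of certain intervals contains a zero. If one of them is empty, then $\Xi=0$.

Otherwise, let $\Xi_h$ be the total weight of the words in $\{0,1\}^h$ that satisfy the conditions contained in $[1,h]$, with $\Xi_0=1$. We prove $\Xi_h\ge\frac23\Xi_{h-1}>0$ by induction. If there is no such condition, both weights equal $1$. Otherwise let $l$ be the largest left endpoint among these conditions. Splitting by the last zero gives
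$$\Xi_h=\frac43\sum_{j=l}^h\Bigl(-\frac13\Bigr)^{h-j}\Xi_{j-1}.$$
Starting from $j=h$, the terms alternate in sign. By induction, each has at most half the magnitude of the preceding one. Hence $\Xi_h\ge\frac43\cdot\frac12\,\Xi_{h-1}$. ∎

**Lemma 3. Divergence of a weakly perturbed product law:** Fix $c_0>0$. For each interval $I\subseteq[1,n]$, let $z_I$ be a function of $y_I$. Assume that $z_I=0$ for $|I|\le m$ and that $\|z_I\|_\infty\le e^{-c_0|I|}$. Put
$$F=\sum_{\mathcal I}\prod_{I\in\mathcal I}z_I,\qquad Z=\sum_Iz_I,\qquad \|z\|_*=\max_i\sum_{I\ni i}e^{|I|/m}\|z_I\|_2,$$
where $\mathcal I$ ranges over families of disjoint intervals. Then $\operatorname{Var}Z\le n\|z\|_*^2$. For large $m$, we have $F>0$, and the law $Q$ with density $F/\mathbb EF$ satisfies
$$D(Q)=\tfrac12\operatorname{Var}Z+O(ne^{-cm}\|z\|_*^2).\tag{5}$$
If $g$ depends on at most $m$ consecutive letters, then
$$\mathbb E_Qg=\mathbb Eg+\operatorname{Cov}(g,Z)+O(e^{-cm}\|z\|_*\|g\|_2).\tag{6}$$

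*Proof.* The variance bound holds because only intersecting intervals are correlated. Let $\eta=e^{-c_0m/2}$. For large $m$, we have $8\eta m\le1$ and $\sum_{I\ni i}e^{|I|/m}\|z_I\|_\infty\le\eta$.

*Ratios.* Take any numbers $\zeta_I$ with $|\zeta_I|\le\|z_I\|_\infty$. Let $F_A$ be the polynomial $F$ evaluated at these numbers, using only intervals contained in the set $A$. For $i\in A$,
$$F_A=F_{A\setminus i}+\sum_{i\in I\subseteq A}\zeta_IF_{A\setminus I}.$$
Induction on $|A|$ gives $F_A>0$ and $|F_A/F_{A\setminus i}-1|\le\eta$, since the induction hypothesis bounds $F_{A\setminus I}/F_{A\setminus i}$ by $e^{2\eta|I|}\le e^{|I|/m}$. Thus $F>0$, and deleting a set $K$ changes $\ln F_A$ by at most $2\eta|K|$.

*Change of measure.* The conditional expectation of $F$ given any set of letters is the same polynomial, evaluated at the conditional expectations of the $z_I$. Hence $\mathbb E[F\mid y_K]$ and $\mathbb EF$ are both within factors $e^{\pm2\eta|K|}$ of the same number. The marginal density of $Q$ on $K$ therefore lies between $e^{-4\eta|K|}$ and $e^{4\eta|K|}$. If $h$ depends only on $y_K$, and $\theta$ is any random variable with $|\ln\theta|\le4\eta|K|$, it follows that
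$$|\mathbb E_Q[\theta h]-\mathbb Eh|\le(e^{8\eta|K|}-1)\mathbb E|h|\le8\eta m\,e^{|K|/m}\,\mathbb E|h|.\tag{7}$$

*Chain rule.* Let $\mathbb E_i$ denote conditioning on $y_1,\dots,y_i$ under $\mu^n$, and let $d_i=\mathbb E_i-\mathbb E_{i-1}$. Under $Q$, the conditional density of letter $i$ given the past is $1+\xi_i=\mathbb E_iF/\mathbb E_{i-1}F$. At most one interval of a disjoint family contains $i$, so the ratio bound gives
$$\xi_i=\sum_{I\ni i}\theta_{i,I}\,d_iz_I,\qquad |\ln\theta_{i,I}|\le2\eta|I|.$$
In particular, $|\xi_i|\le2\eta$. Since $\mathbb E_{i-1}\xi_i=0$, expanding $(1+\xi_i)\ln(1+\xi_i)$ gives
$$D(Q)=\bigl(\tfrac12+O(\eta)\bigr)\sum_i\mathbb E_Q\xi_i^2.$$
Expand $\xi_i^2$ and apply (7) with $h=(d_iz_I)(d_iz_{I'})$ and $K=I\cup I'$. By Cauchy–Schwarz,
$$\mathbb E_Q\xi_i^2=\mathbb E(d_iZ)^2+O(\eta m\|z\|_*^2).$$
Summing over $i$ proves (5).

Finally,
$$\mathbb E_Qg-\mathbb Eg=\sum_i\mathbb E_Qd_ig=\sum_i\mathbb E_Q\Bigl[\frac{\xi_i\,d_ig}{1+\xi_i}\Bigr],$$
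with at most $m$ nonzero terms. Apply (7) with $h=(d_iz_I)(d_ig)$ and $\theta=\theta_{i,I}/(1+\xi_i)$. Since $\sum_i\mathbb E[d_iZ\,d_ig]=\operatorname{Cov}(g,Z)$, this proves (6). ∎

### A.4 Achievability

We use the input density proportional to
$$f=\mathbb E_J\prod_a\Xi(\omega_{a,1},\dots,\omega_{a,n}).$$
By Lemma 2, $f$ is nonnegative and vanishes on every word that violates the constraint.

Expand $f$ by (4) as a sum over sets of rods. Rods with the same letter have disjoint supports. If two supports with different letters share more than $2k$ sites, their bodies share a cell and hence a mark. Their product is then zero, because $1_a1_b=0$. We discard these sets.

In a remaining set, other supports cover at most $2k$ sites at either end of a given rod. Each rod therefore has at least $3m/4$ *private* sites, meaning unmarked body sites that lie in no other support.

The *footprint* of a rod is the union of the cells meeting its support. Group the rods of a set into *clusters*, the connected components under intersection of footprints. The *interval* of a cluster is the union of its footprints. Different clusters use disjoint letters and independent marks. Thus $Tf$ has the form of $F$ in Lemma 3, where $z_I$ is the sum of
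$$z_\gamma=T\,\mathbb E_J\prod_{(i,a)\in\gamma}(-\phi^J_{i,a})$$
over the clusters $\gamma$ with interval $I$.

Consider a cluster of $s$ rods. For fixed $J$, the product factors over sites, and each private site contributes $v_a$ after applying $T$. The other body factors are bounded by $1$, and the head factors by $4/3$. Therefore
$$\|z_\gamma\|_\infty\le\bigl(\tfrac43t^{3m/4}\bigr)^s,\qquad \|z_\gamma\|_2\le\bigl(\tfrac43\rho^{3m/8}\bigr)^s.$$
Its interval satisfies $m<|I|\le2ms$. Listing the rods from left to right shows that at most $(O(m))^s$ such clusters cover a given site. The hypotheses of Lemma 3 follow. In particular, $\mathbb Ef=\mathbb EF>0$, so $f$ can be normalized.

Single rods contribute $-T\Phi$ to $Z$. Each has $\|z_\gamma\|_2=O(\rho^{m/2})$, so together they contribute $O(m\rho^{m/2})$ to $\|z\|_*$. Larger clusters contribute $O(m^2\rho^{3m/4})$ to $\|z\|_*$. Lemmas 1 and 3 now give
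$$D(Q)=\tfrac12\operatorname{Var}T\Phi+O(ne^{-cm}\rho^m)=n\Pi_m(1+O(1/m)).$$
Together with (1), this completes the proof. ∎

## B Proof of Proposition 1

From now on, the memoryless channel is quaternary and symmetric, so $W=T$ and $\pi,\mu$ are uniform. Let $e_I$ be the indicator that a word is constant on the interval $I$.

In the stationary chain of [WGGH23], the current run has length $j\le m$ with probability $\nu_j=3\cdot4^{-j}/(1-4^{-m})$. For $j<m$, a window begins with exactly $j$ equal letters with probability $\frac34\sum_{h=j}^{m-1}\nu_h+\nu_m=\nu_j$. In a window of length $m$, no later change is forced. Every nonconstant word of length $m$ therefore has density $1/(1-4^{-m})$. By normalization, the density on $I=[1,m]$ is $(1-e_I/4)/(1-4^{-m})$.

The output density $g$ on $I$ lies in $[0,2]$, so its divergence is at least $\frac14\operatorname{Var}g$. Since $T1_a\ge0$ and $\|T1_a\|_2^2=\kappa>1/16$,
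$$\operatorname{Var}Te_I\ge4\kappa^m-16^{1-m}=\Omega(\kappa^m).$$
Summing over disjoint windows and using (1) proves the bound. Finally, $\kappa>\rho$ because $(1+3\lambda^2)(3+\lambda^2)-16\lambda^2=3(1-\lambda^2)^2>0$. ∎

## C Proof of Theorem 2

On $\mathcal A_m$ the channel is memoryless, so Theorem 1 gives $C_m$. For uniform input, $I_u=C-\Delta-\lim D(Q)/n$. It remains to show that $D(Q)=O(ne^{-cm}\Delta)$.

Let $W_r$ be the symmetric channel with substitution probability $p_r$. For an interval $K$ of length $r>m$, put
$$h_{K,a}(y)=\prod_{i\in K}W_r(y_i\mid a)-\prod_{i\in K}W_1(y_i\mid a).$$
Then $\|h_{K,a}\|_\infty\le(1-p)^r$, and coupling gives $\|h_{K,a}\|_1\le2r4^{-r}(p_r-p)$. By concavity, $H(p_r)-H(p)\ge c(p_r-p)$. Thus the $L^1$ bounds sum over $r$ and $a$ to $O(\Delta)$, and $\Delta=O(m4^{-m})$.

The output density is $\sum_x\prod_iW_{r_i}(y_i\mid x_i)$. On each run longer than $m$, write the product as its memoryless version plus $h_{K,a}$, and expand. Fix the runs on which $h_{K,a}$ is chosen, and sum over the remaining input letters. A site adjacent to a chosen run contributes a factor in $[0,1]$, and every other site contributes $1$.

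Extend each chosen run by its neighboring sites and form clusters by intersection. The density then has the form in Lemma 3, with $|z_\gamma|\le\prod_{(K,a)\in\gamma}|h_{K,a}|$. A cluster with interval $I$ has at most $|I|/m$ runs, which cover at least $|I|(1-2/m)$ sites. There are $e^{O(|I|\ln m/m)}$ such clusters. Hence $\|z_I\|_\infty\le e^{-c|I|}$.

Successive runs in a cluster are separated by zero or one site. The $L^1$ bounds, summed over clusters up to translation, therefore total $\sum_{s\ge1}(O(\Delta))^s=O(\Delta)$. Each cluster has $O(|I|)$ translates covering a given site. Using $\|z_I\|_2^2\le\|z_I\|_\infty\|z_I\|_1$ and Cauchy–Schwarz,
$$\|z\|_*^2\le\max_i\Bigl(\sum_{I\ni i}|I|e^{2|I|/m}\|z_I\|_\infty\Bigr)\Bigl(\sum_{I\ni i}\frac{\|z_I\|_1}{|I|}\Bigr)=O(e^{-cm}\Delta).$$
Lemma 3 gives the required bound on $D(Q)$. The threshold follows from $\sum_{r>m}q(r)=(3m+4)4^{-(m+1)}$, the identity $H'(p)=\Lambda$, and the monotonicity of $H$. ∎

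## D Proof of Theorem 3

Put $\tau=\rho^{m/2}$, so that $\alpha=O(\tau)$. The hypothesis on $p$ says that $\lambda^{-2}<5$, or equivalently $\rho>1/16$. In particular, $4^{-m}\le e^{-cm}\tau$.

### D.1 Run counts

A *run count* on $[1,n]$, with $n\ge m$, is a sum $\sum_{2\le|I|\le m}b_Ie_I$ with uniformly bounded coefficients. We require that, for each fixed length, $b_I\to1$ as $m\to\infty$, uniformly over intervals that contain neither $1$ nor $n$. Let $S$ be the run count with all coefficients equal to $1$.

Let $T_s$ act on each letter by fixing constants and multiplying mean-zero functions by $s$. Thus $T=T_\lambda$.

**Lemma 4. Covariances of run counts:** For run counts $S',S''$ and fixed $0<s<5$, we have $\operatorname{Cov}(S',T_sS'')=n(V(s)+o(1))$. Moreover, $B>0$.

*Proof.* For a set $A$ of sites, let $\chi_A=\sum_a\prod_{j\in A}(4\cdot1_a(x_j)-1)$. These functions are orthogonal, and
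$$\|\chi_A\|_2^2=4\cdot3^{|A|}+12(-1)^{|A|},\qquad T_s\chi_A=s^{|A|}\chi_A,\qquad e_I=4^{-|I|}\sum_{A\subseteq I}\chi_A.$$
Singletons give $\chi_A=0$. If $A$ spans $l\ge2$ sites, its coefficient in a run count is $O(4^{-l})$, and away from the boundary it tends to $\frac{16}94^{-l}$. By dominated convergence, the covariance per site tends to
$$\Bigl(\frac{16}9\Bigr)^2\sum_{l\ge2}16^{-l}\bigl[36s^2(1+3s)^{l-2}+12s^2(1-s)^{l-2}\bigr]=V(s).$$
The same expansion writes $B$ as a combination, with positive weights, of $(\Lambda\lambda^{-j}-\lambda^{j-1})^2$ for $j\ge2$. At most one of these squares vanishes. ∎

We also need that every run count $S'$ has covariance $O(nm^{O(1)}4^{-m})=o(n\tau)$ with $\Phi$ and with $\Phi^\emptyset$. To see this, write $e_I=\sum_b\prod_{j\in I}1_b(x_j)$. Each body site of a rod then contributes a factor of magnitude at most $1/4$ to the expectation of the product.

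### D.2 Expanding the rate

Let $\hat r_i-1$ be the sum of $e_I$ over the intervals with endpoint $i$ and $2\le|I|\le m$. Then $\hat r_i=r_i$ if $r_i\le m$, and always $\hat r_i\le\min\{r_i,2m\}$. Also, $\sum_i(\hat r_i-1)=2S$.

Replace $r_i$ by $\hat r_i$ in the channel. This has no effect on $\mathcal A_m$. For uniform input, the two outputs can be coupled to differ in an expected fraction $\epsilon=O(\tau m^24^{-m})$ of the sites. The rate then changes by at most $H(\epsilon)+\Lambda\epsilon=o(\tau^2)$.

The modified channel has two stages. First, letter $i$ is redrawn uniformly with probability $\varepsilon_i=4\alpha(\hat r_i-1)/(3\lambda)$, independently given $\mathbf X$. This produces a word $\mathbf X'$, which then passes through the memoryless channel $W$.

Let $A_i$ average over letter $i$. The first stage maps a density $g$ to
$$\sum_{M\subseteq[1,n]}\ \prod_{i\in M}(A_i-1)\Bigl[g\prod_{i\in M}\varepsilon_i\Bigr].$$
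Put $N=\sum_i(A_i-1)\varepsilon_i$, which has mean zero. For an endpoint $i$ of $I$, we have $A_ie_I=\frac14e_{I\setminus i}$. Hence, up to a constant, $N=-(2\alpha/\lambda)S'$ for a run count $S'$.

*Local uniformity.* Suppose that an input $P$ has $D(Q)=O(n\tau)$, and let $l=2\lceil\sqrt m\rceil+1$. By superadditivity, convexity, and Pinsker's inequality, the output on a randomly placed window of length $l$ is within $O(\sqrt{l\tau})$ of uniform in total variation. Inverting $W$ on the window costs a factor $e^{O(l)}$, and a redraw occurs there with probability $O(\alpha m^2)$. So the input on this window is within $e^{-cm}$ of uniform.

The functions $(\hat r_i-1)^2$ and $(\hat r_i-1)(A_i-1)S$ are bounded by $m^{O(1)}$. They are determined by the $l$ letters centered at $i$, unless these include $\lceil\sqrt m\rceil$ equal consecutive letters. That event has superpolynomially small probability. Thus their means under $P$, averaged over $i$, differ from the uniform means by $o(1)$.

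Expanding $H(p+\alpha(\hat r_i-1))$ to second order now gives, for all such inputs,
$$\frac1n\mathrm I(\mathbf X;\mathbf Y)=C_*-\frac{2\Lambda\alpha}n(\mathbb E_PS-\mathbb ES)-\frac{D(Q)}n+o(\tau^2),\tag{8}$$
where $C_*=C+O(\tau)$ does not depend on the input.

### D.3 Achievability and the uniform rate

Take $f$ from Section A.4, and use the input density proportional to
$$f\prod_{2\le|I|\le\ln m}(1+\psi_I),\qquad \psi_I=2\alpha(\lambda^{-1}-\Lambda T^{-2})e_I.$$
Since $\|\psi_I\|_\infty\le\alpha m^{O(1)}$, this is a valid input on $\mathcal A_m$. Put $\Psi=\sum_I\psi_I$.

Expand the output density as in Section A.4. Besides rods, there are now *small pieces*: the factors $\psi_I$ and the indices $i\in M$. The footprint of a small piece consists of the cells within distance $m$ of $i$, or of the left end of $I$. Its length lies between $m+1$ and $3m$. The expansion again factors over clusters.

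At most $m^{O(s+b)}$ clusters with $s$ rods and $b$ small pieces cover a given site. They satisfy
$$\|z_\gamma\|_\infty\le(\tfrac43)^s(\alpha m^{O(1)})^b\,t^{\max\{0,\,3ms/4-3mb\}},\qquad \|z_\gamma\|_2\le(\alpha m^{O(1)})^b\bigl(\tfrac43\,3^{-3m/8}\bigr)^s.$$
The first bound uses the private sites outside the footprints of the small pieces. The second uses $\|w_a\|_2^2\le1/3$ before applying the operators.

Separating the cases $b\ge s/8$ and $b<s/8$ shows that $\|z_\gamma\|_\infty\le e^{-cm(s+b)}$. So Lemma 3 applies. Single pieces contribute at most $m^{O(1)}\tau$ to $\|z\|_*$. Larger clusters contribute $O(e^{-cm}\tau)$, by the second bound if $b\ge1$ and by Section A.4 if $b=0$. The same estimates hold if some kinds of pieces are omitted.

For uniform input, only the indices in $M$ occur. By (5) and Lemma 4,
$$\frac{D(Q)}n=\frac{\operatorname{Var}TN}{2n}+o(\tau^2)=\frac{2\alpha^2}{\lambda^2}V(\lambda^2)+o(\tau^2).\tag{9}$$
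Thus $I_u=C_*-2\alpha^2\lambda^{-2}V(\lambda^2)+o(\tau^2)$.

For the constrained input, $D(Q)=\frac12\operatorname{Var}T(-\Phi+\Psi+N)+o(n\tau^2)$. Since $T^2w_a=4\rho1_a$, each rod satisfies $\|T^2\phi^J_{i,a}\|_1=O(\rho^m)$. The covariance of $T\Phi$ with $T(\Psi+N)$ is therefore $O(n\alpha m^{O(1)}\rho^m)=o(n\tau^2)$. Lemmas 1 and 4 give
$$D(Q)/n=\Pi_m+2\Lambda^2\alpha^2V(\lambda^{-2})+o(\tau^2).$$

To compute $\mathbb E_PS$, send the same input through $W$ alone. The output mean of $g=T^{-1}e_I$ is then $\mathbb E_Pe_I$, and $\|g\|_2\le4(16\rho)^{-|I|/2}\le4$. Applying (6) and summing over $I$ gives
$$\frac{\mathbb E_PS-\mathbb ES}n=\frac{\operatorname{Cov}(S,\Psi-\Phi)}n+o(\tau)=2\alpha\Bigl(\frac{V(1)}\lambda-\Lambda V(\lambda^{-2})\Bigr)+o(\tau).$$
By (8), this input achieves the rate
$$C_*+2\Lambda^2\alpha^2V(\lambda^{-2})-\frac{4\Lambda\alpha^2}\lambda V(1)-\Pi_m+o(\tau^2),\tag{10}$$
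which equals $I_u+2B\alpha^2-\Pi_m+o(\tau^2)$.

### D.4 Converse

Let $P$ be an optimal input on $\mathcal A_m$. Its rate is at least $C-O(\tau)$, and the conditional output entropy is at least $nH(p)$. Hence $D(Q)=O(n\tau)$, and (8) applies.

Let $\bar Q$ be the output law on a uniformly placed window of length $L=m^2$. By superadditivity and convexity, $D(\bar Q)\le LD(Q)/(n-L+1)$. We apply (3) to $\bar Q$ with $G=G_0+G_1$, where
$$G_0=T\Phi^\emptyset,\qquad G_1=2\Lambda\alpha\sum_{\substack{I\subseteq[1,L]\\2\le|I|\le m}}\frac L{L-|I|+1}\,T^{-1}(e_I-\mathbb Ee_I).$$

Since $\|T^{-1}1_a\|_\infty\le2\|T^{-1}1_a\|_2=1/(2\sqrt\rho)$, we have $\|G_1\|_\infty\le m^{O(1)}2^{-m}$. Thus $\|G\|_\infty=o(1)$. Lemmas 1 and 4 and the covariance estimate at the end of Section D.1 give
$$\mathbb EG-\tfrac12e^{\|G\|_\infty}\mathbb EG^2=L\bigl(\Pi_m-2\Lambda^2\alpha^2V(\lambda^{-2})+o(\tau^2)\bigr).\tag{11}$$

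*The mean of $G_0$.* For a word $x$ of length $m+1$, let $\nu(x)$ and $\nu'(x)$ be its expected frequencies in $\mathbf X$ and $\mathbf X'$. A window contains no redraw with probability at least $1/2$, so $\nu(x)\le2\nu'(x)$.

The function $g=\prod_jv_{x_j}(y_j)$ has mean $(4\rho)^{m+1}\nu'(x)$ under $\bar Q$, up to boundary terms that vanish as $n\to\infty$. The Donsker–Varadhan inequality with $h=|g|/t^{m+1}\in[0,1]$ gives
$$(4\rho)^{m+1}\nu'(x)\le t^{m+1}D(\bar Q)+2\|v_a\|_1^{m+1}=O(e^{-cm}\tau).$$
Here we used $\|v_a\|_1<\|v_a\|_2=\sqrt\rho$, which holds because $|v_a|$ is not constant.

Since $\mathbf X\in\mathcal A_m$, the word $a^{m+1}$ can appear in $\mathbf X'$ only after a redraw in its window. It needs two redraws unless the input there differs from $a^{m+1}$ in exactly one letter. Therefore
$$\nu'(a^{m+1})\le m^{O(1)}\bigl(\alpha\max_x\nu(x)+\alpha^2\bigr).$$
As $4\rho<1$, it follows that
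$$|\mathbb E_{\bar Q}G_0|\le L(4\rho)^{m+1}\sum_a\nu'(a^{m+1})=o(L\tau^2).$$

*The mean of $G_1$.* Up to boundary terms, the weights in $G_1$ give
$$\mathbb E_{\bar Q}G_1=2\Lambda\alpha L\,\bigl(\mathbb E_P[S(\mathbf X')]-\mathbb ES\bigr)/n.$$
Expanding each $e_I$ to first order in the redraw probabilities,
$$\mathbb E_P[S(\mathbf X')]-\mathbb E_PS=\sum_i\mathbb E_P[\varepsilon_i(A_i-1)S]+O(n\alpha^2m^{O(1)}).$$
By local uniformity and Lemma 4, the right side equals
$$\langle N,S\rangle+o(n\tau)=-2n\alpha V(1)/\lambda+o(n\tau).$$

Substituting both means and (11) into (3) yields
$$\frac{D(Q)}n+\frac{2\Lambda\alpha}n(\mathbb E_PS-\mathbb ES)\ge\Pi_m-2\Lambda^2\alpha^2V(\lambda^{-2})+\frac{4\Lambda\alpha^2}\lambda V(1)-o(\tau^2).$$
By (8), $C_m$ is at most the expression in (10). This proves the expansion. The threshold follows by choosing $\alpha_0>\sqrt{(1-\rho)\rho/B}$. ∎
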